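\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ppw}{\pi_{\mathrm{pw}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}

\title{Limits of Lossless Elimination of Time and Parameters from LMI Conditions for Funnel Synthesis}
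\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Funnel synthesis leads to a linear matrix inequality (LMI) that must hold at every time and, for scheduled or uncertain systems, at every parameter value. Copositivity conditions eliminate time when it is the only such variable. This paper determines how many variables can be eliminated without loss in general. Consider all $n\times n$ LMIs that depend affinely on a point of a compact semialgebraic set, and let $r$ be the dimension of the set of extreme points of its convex hull. If $r\le1$, finitely many LMIs give an exact reformulation. If $r\ge2$ and $n\ge(r+1)^2$, every exact reformulation with finitely many slack variables retains $r$ parameters, whatever its size. In the same range, exactly one parameter can be eliminated if the slack variables may be arbitrary functions of the remaining ones. The lower bounds assume that the reformulation has tame data, which allows polynomials, exponentials, and analytic functions on compact boxes. We also show that the nonnegative polynomials of a given even degree on $\R^r$ need all $r$ parameters outside Hilbert's sum-of-squares cases. Finally, we construct scheduled linear systems for which time cannot be eliminated, with finitely many slack variables, from the invariance condition of affinely interpolated funnels.
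\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel is a time-varying invariant set that surrounds a nominal trajectory \cite{majumdar,reynolds}. For ellipsoidal funnels, invariance is expressed by a differential linear matrix inequality (DLMI) that must hold at every time. A solver accepts only finitely many linear matrix inequalities (LMIs), so time has to be eliminated. Kim and A\c{c}\i kme\c{s}e \cite{kim} do this by interpolating the data and the unknowns linearly and applying a matrix copositivity condition. A slight variant of their condition is necessary as well as sufficient (Example~\ref{ex:cop}).

Time is often not the only variable. A funnel library is indexed by its nominal trajectories, and a model may contain scheduling or uncertain parameters. The resulting inequalities are treated by P\'olya's theorem \cite{oliveira}, matrix sums of squares \cite{schererhol}, or subdivision \cite{oishi}; see \cite{xu} for a recent implementation. In general these methods are exact only in the limit. It is natural to ask whether a better condition could remove the variables without loss, or could at least remove time. Hardness results for robust LMIs \cite{bental} do not decide this, since they do not exclude large reformulations.

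Convex algebraic geometry has addressed the removal of \emph{all} variables. Scheiderer proved that convex hulls of semialgebraic curves have finite LMI descriptions \cite{scheiderercurves}, and that cones of nonnegative polynomials have none outside Hilbert's cases \cite{scheiderer}. Fawzi \cite{fawzi} proved the corresponding negative result for separable quantum states, which covers large robust LMIs over a three-dimensional ball. Bodirsky, Kummer, and Thom \cite{bkt} proved it for copositive matrices of order at least five. Other work bounds the size of the cones in a finite description \cite{averkov,saunderson}. None of these results concerns reformulations whose coefficients still depend on some parameters.

This paper determines the number of parameters that must remain. The only restriction on a reformulation is that its data be tame, in the sense of Section~\ref{sec:form}. Let $r$ be the dimension of the set of extreme points of the convex hull of a compact semialgebraic parameter set. For $r\le1$, all parameters can be eliminated. The main contribution is that for $r\ge2$ and matrices of order $n\ge(r+1)^2$, \emph{none} of the $r$ parameters can be eliminated with finitely many slack variables, and exactly one can be eliminated with arbitrary slack functions (Theorem~\ref{thm:main}). For quadratic dependence on a box or a simplex, $n\ge r+1$ suffices (Theorem~\ref{thm:poly}). It follows that a compact uncertainty set admits finite LMI counterparts for all $n$ precisely when its convex hull is that of a compact semialgebraic set of dimension at most one. It also follows that adding finitely many tame cones to semidefinite programming never gives exact counterparts for all polynomial parameter-dependent LMIs.

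The lower bounds build on the method of \cite{scheiderer,fawzi}, in which a hypothetical certificate is expanded at a generic point. We also use the factorization argument of \cite{gpt}, the rescaling of factorizations from \cite{bdp}, and the projective rescaling of convex bodies \cite{benzecri}. The new step is to carry the remaining parameters through this expansion. They become finitely many linear projections, and a polynomial that is not a sum of squares can be placed in general position with respect to all of them.

\subsection{Notation}

The symmetric and the positive semidefinite (PSD) matrices of order $n$ are denoted by $\Sym^n$ and $\Sym^n_+$, with $\langle A,B\rangle=\tr(AB)$. We write $(x,y)$ for stacked vectors, $\otimes$ for the Kronecker product, and $a_+=\max(a,0)$. A polynomial is SOS if it is a sum of squares of real polynomials. The SOS polynomials of bounded degree form a closed cone. A set has a \emph{finite LMI description} if it is a projection of the solution set of finitely many LMIs.

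\section{Parameter-dependent LMIs}

\subsection{Invariance condition}

Consider $\dot\eta=A(t,\theta)\eta$ for $t\in[0,1]$, with $A$ continuous and $\theta$ a constant parameter. A continuously differentiable $Q(t,\theta)\succ0$ defines the funnel $\{\eta\mid\eta^\top Q(t,\theta)^{-1}\eta\le1\}$. We call it invariant if, for every $\theta$, a solution that lies in it at some time stays in it afterwards. By homogeneity, this means that $\eta^\top Q^{-1}\eta$ is nonincreasing along all solutions, that is,
\begin{equation}\label{eq:dlmi}
D_Q(t,\theta)\coloneqq\partial_tQ-AQ-QA^\top\succeq0\quad\text{for all }(t,\theta).
\end{equation}
Inputs, disturbances, and Lipschitz nonlinearities lead to larger inequalities of the same kind \cite{kim}.

Once the unknowns are expanded in a finite basis, such an inequality is affine in finitely many functions of $(t,\theta)$. We collect these functions in a vector $u$, which ranges over a nonempty set $\cU\subset\R^q$. The condition then says that a matrix function $H$, which depends affinely on the decision variables, belongs to the cone
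\[
\cP_n(\cU)\coloneqq\{H:\R^q\to\Sym^n\text{ affine}\mid H(u)\succeq0\ \ \forall u\in\cU\}.
\]
For compact semialgebraic $\cU$, the extreme points of $\conv\cU$ form a semialgebraic subset of $\cU$. We call its dimension the \emph{extreme dimension} of $\cU$. Replacing $\cU$ by the closure of this subset does not change $\cP_n(\cU)$.

For $\Theta\subseteq\R^r$, we write $\cP_{n,d}(\Theta)$ for the cone of $\Sym^n$-valued polynomials of degree at most $d$ that are PSD on $\Theta$. This is the case in which $u$ is a vector of monomials.

\begin{exam}\label{ex:cop}
On one subinterval, the DLMI of \cite{kim} reads
\[
(1-t)^2H_{11}+t(1-t)H_{12}+t^2H_{22}\succeq0,\quad\forall t\in[0,1].
\]
By the matrix Markov--Luk\'acs theorem \cite{dette}, this holds if and only if there is a square matrix $X$, not necessarily symmetric, such that
\begin{equation}\label{eq:cop}
\begin{bmatrix}H_{11}&X\\X^\top&H_{22}\end{bmatrix}\succeq0,\qquad H_{12}\succeq X+X^\top.
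\end{equation}
This is the condition of \cite[Lemma 5]{kim}, with a skew-symmetric part allowed in the off-diagonal slack matrix. If the $H_{ij}$ depend on $\theta$, then \eqref{eq:cop} still eliminates $t$, but $X$ becomes an unknown function of $\theta$.
\end{exam}

\subsection{Formulations with fewer parameters}\label{sec:form}

Counting parameters requires some regularity, because a space-filling curve turns any box into an interval. We call a set or map \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. This class contains the semialgebraic sets, the exponential, and the restrictions of analytic functions to compact boxes. We use the following properties \cite{vdd94,vdd96}, which also hold within the semialgebraic class.
\begin{itemize}
\item[(T1)] First-order formulas built from tame sets define tame sets. A tame family of nonempty sets has a tame selection.
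\item[(T2)] A tame map on an open set is analytic on a dense open tame subset.
\item[(T3)] Taking closures or images under tame maps does not increase dimension. The image of an open set under a tame analytic map has dimension equal to the largest rank of the differential.
\end{itemize}

Let $\cK$ be a nonempty convex cone in a finite-dimensional space. A \emph{$p$-parameter formulation} of $\cK$ consists of a nonempty tame set $\Lambda$ of dimension at most $p$ and affine $\Sym^k$-valued maps $M_\lambda$, depending tamely on $\lambda\in\Lambda$, such that
\begin{equation}\label{eq:form}
\cK'\coloneqq\{h\mid\exists\xi\in\R^a\ \ \forall\lambda\in\Lambda\ \ \exists\omega\in\R^b:\ M_\lambda(h,\xi,\omega)\succeq0\}
\end{equation}
has the same closure as $\cK$. The integers $k$, $a$, and $b$ are arbitrary. The formulation is \emph{finite} if $b=0$. We define
\begin{align*}
\pi(\cK)&\coloneqq\min\{p\mid\cK\text{ has a finite $p$-parameter formulation}\},\\
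\ppw(\cK)&\coloneqq\min\{p\mid\cK\text{ has a $p$-parameter formulation}\}.
\end{align*}

A finite formulation may use slack matrices that are expanded in any fixed finite basis of tame functions of $\lambda$, such as polynomials or splines. Their coefficients are part of $\xi$. The pointwise slack $\omega$ plays the role of $X(\theta)$ in Example~\ref{ex:cop}. Several families of LMIs are combined by taking a disjoint union of parameter sets. For $p=0$, the set $\Lambda$ is finite and \eqref{eq:form} is a finite LMI description. Working up to closure strengthens the lower bounds and covers strict LMIs. Neither $\pi$ nor $\ppw$ increases when $\cK$ is replaced by a linear image, since the old variables can be added to $\xi$.

\subsection{Elimination of one parameter}

We use the following classical fact \cite{clr}.
\begin{itemize}
\item[(U)] A symmetric polynomial matrix in one variable $s$, of degree at most $2e$, is PSD on $\R$ if and only if it equals $R(s)^\top R(s)$ for a real polynomial matrix $R$ of degree at most $e$.
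\end{itemize}
In terms of the Gram matrix of the coefficients of $R$, this is a finite LMI description. The next lemma transfers it to algebraic curves by means of a trace form; see \cite{kummershamovich} for such forms on maps with real fibers. For $n=1$, and without the uniform size bound, the conclusion is due to Scheiderer \cite{scheiderercurves}.

\begin{lemma}\label{lem:curve}
Let $C$ be a smooth, connected, projective real curve of genus at most $D$ with $C(\R)\neq\emptyset$. Let $u=(u_1,\dots,u_q)$ be real rational functions on $C$ whose poles are bounded by one real effective divisor that has degree at most $D$ and contains no real point. Then $\cP_n(u(C(\R)))$ has a finite LMI description whose size and number of slack variables are bounded in terms of $n$ and $D$.
\end{lemma}

\begin{proof}
Cut $C(\mathbb C)$ along $C(\R)$ and keep one component. This is a compact bordered Riemann surface whose border maps onto $C(\R)$. Its Schottky double $Y$ is a real curve, and $Y(\R)$ is the border. By reflection, the natural map extends to an unramified real map $Y\to C$ of degree at most two. Hence $Y$ has genus $g\le2D$, and we regard $u$ as a map on $Y$. Ahlfors' theorem \cite{ahlfors} gives a real rational function $\tau$ on $Y$, of degree $1\le e\le g+1$, that takes real values only on $Y(\R)$.

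Fix $o\in Y(\R)$. Let $\beta$ be a vector of real functions that form a basis of the functions with poles bounded by $(2g+e)o$. By the Riemann--Roch theorem, $\beta$ has $g+e+1$ entries, and its values at any $e$ distinct points other than $o$ are linearly independent. Define
\[
\widehat H(s)\coloneqq\sum_{y\in\tau^{-1}(s)}\beta(y)\beta(y)^\top\otimes H(u(y)).
\]
The entries of $\widehat H$ are traces of functions whose poles are bounded by a fixed real divisor $\Delta$ of degree at most $2D+2(2g+e)$. They are therefore real rational functions of $s$ with poles bounded by $\tau_*\Delta$. Hence there is a real polynomial $\kappa\ne0$, independent of $H$, such that $\kappa^2\widehat H$ is a polynomial matrix of degree at most $2\deg\Delta$. It depends linearly on $H$.

For all but finitely many real $s$, the fiber $\tau^{-1}(s)$ consists of $e$ distinct real points outside $\Delta$. For such $s$, linear independence shows that $\widehat H(s)\succeq0$ if and only if $H(u(y))\succeq0$ at every point of the fiber. These fibers cover a dense subset of $Y(\R)$. By continuity, $H\in\cP_n(u(C(\R)))$ if and only if $\kappa^2\widehat H\succeq0$ on $\R$. Now apply (U).
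\end{proof}

\begin{lemma}\label{lem:upper}
Let $r\ge1$, and let $\cU$ be compact and semialgebraic of dimension at most $r$. For every $n$, the cone $\cP_n(\cU)$ equals a set of the form \eqref{eq:form} with $\Lambda=\R^{r-1}$. In particular, it has a finite LMI description when $r=1$.
\end{lemma}

\begin{proof}
The set $\cU$ is a finite union of sets $\{g_1\ge0,\dots,g_m\ge0\}$ with polynomials $g_i$ \cite[Theorem 2.7.2]{bcr}. It suffices to treat one of them. It is the projection of the compact real algebraic set $\{(u,z)\mid z_i^2=g_i(u)\ \forall i\}$, whose complex Zariski closure $Z$ has dimension at most $r$.

Noether normalization gives a real linear map to $\mathbb C^{r-1}$ whose fibers $Z_\lambda$ in $Z$ have dimension at most one. By B\'ezout's inequality, the total degree of the components of $Z_\lambda$ is bounded independently of $\lambda$. For real $\lambda$, normalize the real curves among these components. Then $Z_\lambda(\R)$ consists of boundedly many points and the images of boundedly many sets $C(\R)$, where the curves $C$ have bounded genus and the coordinates have a common pole divisor of bounded degree. No pole is real, because $Z(\R)$ is compact.

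By Lemma~\ref{lem:curve}, the condition $H\succeq0$ on the projection of $Z_\lambda(\R)$ has a finite LMI description whose size and number of slack variables do not depend on $\lambda$. Being such a description is a first-order condition on its coefficients. By (T1), the coefficients can be chosen tamely in $\lambda\in\R^{r-1}$.
\end{proof}

\section{The number of parameters in a lossless formulation}

\subsection{Transformation of a formulation into a certificate}

Let $\cF$ be a family of functions on an open set $X\subseteq\R^N$. A \emph{$p$-certificate} for $\cF$ consists of finitely many analytic maps $\lambda_j:X\to\R^p$ and $v_j:X\to\R^{k_j}$, and a finite-dimensional space $\cV$ of analytic functions on $X$, such that every $f\in\cF$ can be written as
\begin{equation}\label{eq:cert}
f=\sum_jf_j,\qquad f_j=v_j^\top(B_j\circ\lambda_j)\,v_j\in\cV,
\end{equation}
with functions $B_j:\lambda_j(X)\to\Sym^{k_j}_+$. Only the $B_j$ depend on $f$. The certificate is \emph{strong} if the entries of $B_j\circ\lambda_j$ can always be taken in $\cV$. It is \emph{polynomial} if $X=\R^N$, the $\lambda_j$ are linear, and the $v_j$ and the elements of $\cV$ are polynomial. Composition with an analytic map turns a (strong) $p$-certificate into a (strong) $p$-certificate for the composed family.

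\begin{lemma}\label{lem:cert}
Let \eqref{eq:form} be a $p$-parameter formulation of $\cK$. Let $z\mapsto e_z$ be a tame map from an open ball $X\subset\R^N$ to the linear functionals that are nonnegative on $\cK$. Then there is a smaller ball on which $e_z$ is bounded and the functions $z\mapsto e_z(h)$, $h\in\cK'$, have a $p$-certificate. The certificate is strong if the formulation is finite.
\end{lemma}

\begin{proof}
No compactness or strict feasibility is assumed, so we first normalize the formulation.

\emph{Step 1: duality.} Put $w=(\tau,h,\xi)$ with a scalar $\tau$. Multiply the constant term of $M_\lambda$ by $\tau$, append the diagonal entry $\tau$, and let $k$ denote the new order. Define the convex cones
\[
\cW_\lambda\coloneqq\{w\mid\exists\omega:\ M_\lambda(w,\omega)\succeq0\},\qquad\cW\coloneqq\bigcap_\lambda\cW_\lambda.
\]
The points with $\tau>0$ are dense in $\cW$ and satisfy $h/\tau\in\cK'$. Hence $e_z$, viewed as a functional of $w$, is nonnegative on $\cW$.

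Let $W$ be the span of $\cW$, replace $\cW_\lambda$ by $\cW_\lambda\cap W$, and fix an interior point $w_0$ of $\cW$ in $W$. Set
\[
S_\lambda\coloneqq\{\ell\in W^*\mid\ell\ge0\text{ on }\cW_\lambda,\ \ell(w_0)=1\},\qquad S\coloneqq\bigcup_\lambda S_\lambda.
\]
Since $w_0$ is interior, there is a constant $c$ with $|\ell(w)|\le c\norm{w}$ for all $\ell\in S$. The closure $\overline S$ is thus a compact subset of the hyperplane $\ell(w_0)=1$, and its conic hull is closed.

Suppose that $\ell(w)\ge0$ for all $\ell\in S$. Then $w$ lies in the closure of every $\cW_\lambda$, so $w+\delta w_0\in\cW$ for all $\delta>0$. By the bipolar theorem, every $e_z$ therefore lies in the conic hull of $\overline S$. We discard the $\lambda$ with $S_\lambda=\emptyset$. If none remains, then $e_z=0$ on $W$ and the claim is trivial.

\emph{Step 2: bounded factorizations.} Fix $\lambda$. On the span of the cone $\{(w,\omega)\in W\times\R^b\mid M_\lambda(w,\omega)\succeq0\}$, compress $M_\lambda$ to its range at a relative interior point. The compressed LMI is equivalent and strictly feasible. Semidefinite duality then gives
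\begin{equation}\label{eq:fact}
\ell(w)=\langle A_\ell,B_w\rangle,\qquad\ell\in S_\lambda,\ w\in\cW,
\end{equation}
where $A_\ell\succeq0$ and $B_w=M_\lambda(w,\omega)\succeq0$ for an admissible $\omega$.

If the $A_\ell$ or the $B_w$ have a common kernel vector, compress both families to its orthogonal complement. This preserves \eqref{eq:fact}, and we repeat it until neither family has one. Some finite sum of the $B_w$ is then positive definite, so the $A_\ell$ are bounded. Their closed convex hull contains a positive definite matrix $\bar A$ of largest determinant. Replace $A_\ell$ by $\bar A^{-1/2}A_\ell\bar A^{-1/2}$ and $B_w$ by $\bar A^{1/2}B_w\bar A^{1/2}$, so that $\bar A=I$. First-order optimality gives $\tr A_\ell\le k$, and \eqref{eq:fact} gives $\tr B_w\le c\norm{w}$.

Pad the matrices with zeros to order $k$, and let $\cL\subseteq W\times\Sym^k$ be the span of the pairs $(w,B_w)$. This subspace has the following properties.
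\begin{itemize}
\item[(a)] For each $w\in\cW$ there is $B\succeq0$ with $\tr B\le c\norm{w}$ and $(w,B)\in\cL$.
\item[(b)] For each $\ell\in S_\lambda$ there is $A\succeq0$ with $\tr A\le k$ such that $\ell(w)=\langle A,B\rangle$ for all $(w,B)\in\cL$.
\item[(c)] If the formulation is finite, then $\dim\cL=\dim W$.
\end{itemize}
Property (c) holds because $B_w$ is then linear in $w$.

\emph{Step 3: closure and selection.} Identify subspaces with their orthogonal projectors. By (T1), a subspace $\cL_\lambda$ satisfying (a)--(c) can be chosen tamely in $\lambda$. The closure $\mathcal G$ of $\{\cL_\lambda\}$ is compact and has dimension at most $p$ by (T3). The trace bounds allow us to pass to limits. Thus every $\cL\in\mathcal G$ satisfies (a) and (c), and every $\ell\in\overline S$ satisfies the identity in (b) for some $\cL\in\mathcal G$ and some $A\succeq0$.

By Step 1 and Carath\'eodory's theorem, $e_z=\sum_{j=1}^{\dim W}\ell_j(z)$ on $W$, where
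\[
\ell_j(z)(w)=\langle A_j(z),B\rangle\quad\forall(w,B)\in\cL_j(z),
\]
with $A_j(z)\succeq0$ and $\cL_j(z)\in\mathcal G$. Choose these data tamely in $z$. On a smaller ball, $e_z$ is bounded, the maps $\ell_j$, $A_j^{1/2}$, and $\cL_j$ are analytic, and the differential of $\cL_j$ has constant rank at most $p$. After shrinking again, $\cL_j$ factors through an analytic map $\lambda_j$ to $\R^p$.

For $h\in\cK'$, take $w=(1,h,\xi)\in\cW$. For each value of $\lambda_j$, choose $B$ by (a). If $v_j$ stacks the columns of $A_j^{1/2}$, then $\ell_j(z)(w)=v_j(z)^\top(I\otimes B)v_j(z)$. This is \eqref{eq:cert}, with $\cV$ spanned by the coordinates of the $\ell_j$. In the finite case, (a) and (c) show that $\cL_j(z)$ is the graph of a linear map $w\mapsto B$. Its coefficients are analytic in $z$, and adding them to $\cV$ makes the certificate strong.
\end{proof}

\subsection{Blow-up of a certificate}

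A \emph{blow-up limit} of $\cF$ at $z_0$ is a locally uniform limit on $\R^N$ of functions $z\mapsto f_i(z_0+\eps_iz)$, where $f_i\in\cF$ and $\eps_i\downarrow0$.

\begin{lemma}\label{lem:blow}
Suppose that $\cF$ has a (strong) $p$-certificate on a nonempty open set $X\subseteq\R^N$, with $p\le N$. Then there is a point $z_0\in X$ at which the family of all blow-up limits of $\cF$ has a (strong) polynomial $p$-certificate.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Any finite-dimensional space of analytic germs at the origin has a basis $\phi_\alpha$ whose lowest-order homogeneous parts $\phi^0_\alpha$ are linearly independent. If $d_\alpha$ is the degree of $\phi^0_\alpha$, then $\eps^{-d_\alpha}\phi_\alpha(\eps z)\to\phi^0_\alpha(z)$ locally uniformly. Suppose that $f_i$ lies in this space and the functions $f_i(\eps_iz)$ are uniformly bounded on the unit ball. Their coefficients in the rescaled basis are then bounded. Hence a subsequence converges locally uniformly to a polynomial, whose degree is bounded in terms of the space.

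\emph{Step 2: choice of $z_0$.} Shrink $X$ to a suitable ball. For each $j$, the constant rank theorem gives analytic coordinates $(\lambda,\mu)\in\R^p\times\R^{N-p}$ in which $\lambda_j$ depends only on $\lambda$. We regard $B_j$ as a function of $\lambda$. Let $U_{j,d}(z)$ be the span of the derivatives $\partial_\mu^\nu v_j(z)$ with $|\nu|\le d$. Its dimension is maximal on a dense open set. By Baire's theorem, we can choose $z_0$ at which these dimensions are maximal for all $j$ and $d$. The maximal dimensions stabilize at some $d=d_0$. Near $z_0$, all $U_{j,d}$ therefore have constant dimension, and $U_{j,d}=U_{j,d_0}$ for $d\ge d_0$.

\emph{Step 3: an adapted basis.} Fix $j$ with $v_j\not\equiv0$, and center its coordinates at $z_0$. Choose multi-indices $\nu_\alpha$ such that, for every $d$, the Taylor coefficients
\[
t_\alpha(\lambda)\coloneqq\partial_\mu^{\nu_\alpha}v_j(\lambda,0)/\nu_\alpha!,\qquad|\nu_\alpha|\le d,
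\]
form a basis of $U_{j,d}(\lambda,0)$ at $\lambda=0$. They remain a basis for small $\lambda$. Let $T(\lambda)$ have columns $t_\alpha(\lambda)$. By analyticity, $v_j(\lambda,\mu)=T(\lambda)\psi(\lambda,\mu)$ for a unique analytic vector $\psi$.

The coefficient of $\mu^\nu$ in $\psi_\alpha$ vanishes identically when $|\nu|<|\nu_\alpha|$, and the coefficient of $\mu^{\nu_{\alpha'}}$ equals $\delta_{\alpha\alpha'}$. Consequently,
\[
\psi^\eps_\alpha(\lambda,\mu)\coloneqq\eps^{-|\nu_\alpha|}\psi_\alpha(\eps\lambda,\eps\mu)\longrightarrow\psi^0_\alpha(\mu)
\]
locally uniformly, where the $\psi^0_\alpha$ are linearly independent polynomials.

\emph{Step 4: passage to the limit.} Let $g$ be a blow-up limit of $f_i=\sum_jf_{ij}$, decomposed as in \eqref{eq:cert} with matrices $B_{ij}$. Since $0\le f_{ij}\le f_i$, Step 1 gives a subsequence along which the rescaled $f_{ij}$ converge to polynomials $g_j$ of bounded degree, with $g=\sum_jg_j$. Rescaling in the coordinates $(\lambda,\mu)$ gives the same limit, up to the linear change of variables given by their differential at $z_0$. In these coordinates,
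\[
f_{ij}(\eps_i\lambda,\eps_i\mu)=(\psi^{\eps_i})^\top G_i(\lambda)\,\psi^{\eps_i},\qquad
G_i(\lambda)\coloneqq E_i\,(T^\top B_{ij}T)(\eps_i\lambda)\,E_i\succeq0,
\]
where $E_i=\diag(\eps_i^{|\nu_\alpha|})$. Integrate over $\norm{\mu}\le1$. The Gram matrix of the $\psi^{\eps_i}_\alpha$ converges to a positive definite matrix, locally uniformly in $\lambda$. Hence the $G_i$ are locally uniformly bounded. For each $\lambda$, any cluster point $G(\lambda)\succeq0$ satisfies $g_j=(\psi^0)^\top G(\lambda)\psi^0$. This is a polynomial $p$-certificate.

If the given certificate is strong, the entries of $T^\top B_{ij}T$ lie in a fixed finite-dimensional space of analytic germs. Step 1 then applies to each entry of $G_i$, so $G$ can be chosen polynomial of bounded degree.
\end{proof}

\begin{lemma}\label{lem:both}
Under the hypotheses of Lemma~\ref{lem:cert}, with $p\le N$, there is $z_0\in X$ at which the blow-up limits of the functions $z\mapsto e_z(h)$, $h\in\cK$, have a polynomial $p$-certificate. It is strong if the formulation is finite.
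\end{lemma}

\begin{proof}
Apply Lemmas~\ref{lem:cert} and \ref{lem:blow}. Given $h_i\in\cK$, choose $h_i'\in\cK'$ with $\norm{h_i-h_i'}\to0$. Since $e_z$ is bounded near $z_0$, this does not change the blow-up limit.
\end{proof}

\subsection{Polynomials without certificates}

We use two nonnegative polynomials that are not SOS. The first is Choi's biquadratic form \cite{choi}, dehomogenized:
\[
\chi(x_1,x_2,y_1,y_2)\coloneqq\sum_{i=1}^3\bigl(x_i^2y_i^2+2x_i^2y_{i+1}^2-2x_ix_{i+1}y_iy_{i+1}\bigr),
\]
with indices modulo three and $x_3=y_3=1$. (In an SOS decomposition of $\chi$, each polynomial that is squared would have degree at most one in $x$ and in $y$. Homogenizing would give a decomposition into squares of bilinear forms, which Choi excluded.) The second is the Choi--Lam sextic \cite{choilam},
\[
\sigma(s,t)\coloneqq s^4t^2+t^4+s^2-3s^2t^2.
\]
We also use an elementary observation. If $P$ is a surjective linear map and polynomials $f$, $g$ satisfy $0\le f\le g\circ P$, then $f$ is bounded, hence constant, on each fiber of $P$. Thus $f=g'\circ P$ for a polynomial $g'$ with $0\le g'\le g$.

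Let $\cQ_r$ be the family of nonnegative polynomials in $(x,y)\in\R^r\times\R^r$ that have degree at most two in $x$ and degree at most two in $y$. It is invariant under translations and dilations.

\begin{lemma}\label{lem:choi}
Let $r\ge2$. If $\cQ_r$ has a polynomial $p$-certificate, then $p\ge r-1$. If the certificate is strong, then $p\ge r$.
\end{lemma}

\begin{proof}
Suppose that $p\le r-2$, or that $p=r-1$ and the certificate is strong. Let $R_j\subseteq\R^r\times\R^r$ be the row space of the linear map $\lambda_j$. Let $R_j'$ be its projection to the first factor and $R_j''$ its intersection with the second factor. Their dimensions $a_j$ and $b_j$ satisfy $a_j+b_j\le p$.

Choose planes $\Pi',\Pi''\subseteq\R^r$ in general position with respect to these finitely many subspaces. Then
\[
c_j\coloneqq\dim\bigl(R_j\cap(\Pi'\times\Pi'')\bigr)\le(a_j+2-r)_++(b_j+2-r)_+.
\]
If $p\le r-2$, then $c_j=0$. If $p=r-1$, each term on the right is at most one, and both can equal one only if $a_j+b_j=2r-2>p$. Hence $c_j\le1$.

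Let $P(x,y)=(P'x,P''y)\in\R^4$, where $P'$ and $P''$ have row spaces $\Pi'$ and $\Pi''$. Then $\chi\circ P\in\cQ_r$. By the observation above, its decomposition \eqref{eq:cert} has terms $f_j=\chi_j\circ P$, with $\chi=\sum_j\chi_j$.

The subspace $P(\ker\lambda_j)$ has codimension $c_j$ in $\R^4$. Choose a linear right inverse $\iota_j$ of $P$ that maps this subspace into $\ker\lambda_j$. Then $\lambda_j\circ\iota_j$ has rank at most $c_j$, and
\[
\chi_j=(v_j\circ\iota_j)^\top(B_j\circ\lambda_j\circ\iota_j)\,(v_j\circ\iota_j).
\]
If $c_j=0$, the middle factor is a constant PSD matrix. If $c_j=1$, the certificate is strong, so the middle factor is a PSD polynomial matrix in one linear form, and (U) applies. In both cases $\chi_j$ is SOS. Hence $\chi$ is SOS, a contradiction.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $(r,d)=(2,6)$, or let $r\ge3$ and $d=4$. The nonnegative polynomials of degree at most $d$ on $\R^r$ have no strong polynomial $p$-certificate with $p<r$.
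\end{lemma}

\begin{proof}
For $r=2$, such a certificate would make $\sigma$ SOS by (U).

Let $r\ge3$. The quartic $g_0(a,b,t)=b^2t^2+t^4+a^2-3a^2t^2$ satisfies $g_0(s,s^2,t)=\sigma(s,t)$. Its homogenization with a variable $e$ is nonnegative on the cone $be=a^2$. Indeed, for $e\ne0$ this follows from $\sigma\ge0$, and for $e=0$ we have $a=0$. By compactness of the unit sphere, for each $\delta_0>0$ there is $c$ such that
\[
g\coloneqq g_0+\delta_0(1+a^2+b^2+t^2)^2+c\,(b-a^2)^2
\]
is nonnegative on $\R^3$. Fix $\delta_0$ so small that $g(s,s^2,t)$ is not SOS.

Suppose that a certificate exists. Each $\lambda_j$ has a nonzero kernel vector $w_j$. Choose linear coordinates on $\R^r$, and scale the $w_j$, so that their third coordinates all equal one. For $\delta>0$, let $P_\delta x=(\delta x_1,\delta x_2,x_3)$. The decomposition \eqref{eq:cert} of $g\circ P_\delta$ has terms $g_{j,\delta}\circ P_\delta$, where $g_{j,\delta}\ge0$ and $\sum_jg_{j,\delta}=g$.

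On the surface $x=(s/\delta,s^2/\delta,0,\dots,0)+tw_j$, the map $\lambda_j$ depends only on $s$. By (U), the polynomial
\[
g_{j,\delta}\bigl(s+\delta tw_{j,1},\ s^2+\delta tw_{j,2},\ t\bigr)
\]
is SOS. The polynomials between $0$ and $g$ have degree at most four and form a compact set. Let $\delta\to0$ along a sequence for which all $g_{j,\delta}$ converge, and sum over $j$. This shows that $g(s,s^2,t)$ is SOS, a contradiction.
\end{proof}

\subsection{General parameter sets}

An arbitrary set $\cU$ does not provide all quadratic functions of its parameters. The next lemma shows that curvature provides one of them in the limit. Let $\cS_{r,n}$ be the family of nonnegative polynomials on $\R^r\times\R^{n-1}$ of the form
\begin{equation}\label{eq:parab}
g(x,y)=q_0(y)+\sum_{i=1}^rx_iq_i(y)+\norm{x}^2q_\infty(y),
\end{equation}
where $q_0,\dots,q_r,q_\infty$ have degree at most two.

\begin{lemma}\label{lem:patch}
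Let $\cU$ be compact and semialgebraic with extreme dimension at least $r\ge1$. There is a semialgebraic map $\gamma$ from an open ball $\Omega\subset\R^r$ to $\cU$ with the following property. At every point of $\Omega\times\R^{n-1}$, after an invertible linear change of $x$, each $g\in\cS_{r,n}$ is a blow-up limit of the functions
\[
(x,y)\mapsto(1,y)^\top H(\gamma(x))(1,y),\qquad H\in\cP_n(\cU).
\]
\end{lemma}

\begin{proof}
The support function $\Phi(c)=\max_{u\in\cU}c^\top u$ is analytic on a dense open semialgebraic set $O$. For $c\in O$, the unique maximizer is $\nabla\Phi(c)$. Every exposed point of $\conv\cU$ is a limit of such maximizers, and so is every extreme point by Straszewicz's theorem. By (T3), $\nabla^2\Phi$ has rank at least $r$ at some $c_0\in O$. Choose $J\in\R^{q\times r}$ with $J^\top\nabla^2\Phi(c_0)J\succ0$, and put
\[
\varphi(x)\coloneqq\Phi(c_0+Jx),\qquad\gamma(x)\coloneqq\nabla\Phi(c_0+Jx),
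\]
on a ball $\Omega$ where $c_0+Jx\in O$ and $\nabla^2\varphi\succ0$.

Fix $(x_0,y_0)$. After an affine change of $x$, which is absorbed in $c_0$ and $J$, we have $x_0=0$ and $\nabla^2\varphi(0)=2I$. Define the affine functions
\[
\alpha(u)\coloneqq\tfrac12\bigl(J^\top u-\nabla\varphi(0)\bigr),\qquad\beta(u)\coloneqq\varphi(0)-c_0^\top u.
\]
Since $J^\top\gamma(x)=\nabla\varphi(x)$ and $(c_0+Jx)^\top\gamma(x)=\varphi(x)$, we obtain
\begin{equation}\label{eq:taylor}
\alpha(\gamma(x))=x+O(\norm{x}^2),\qquad\beta(\gamma(x))=\norm{x}^2+O(\norm{x}^3).
\end{equation}

Let $\delta>0$. From $(c_0+Js)^\top u\le\varphi(s)$ and Taylor's formula, there is $\rho>0$ such that
\[
2s^\top\alpha(u)\le\beta(u)+(1+\delta)\norm{s}^2,\qquad u\in\cU,\ \norm{s}\le\rho.
\]
If $\norm{\alpha}\le(1+\delta)\rho$, the choice $s=\alpha/(1+\delta)$ gives $\norm{\alpha}^2\le(1+\delta)\beta$. Otherwise, the choice $s=\rho\alpha/\norm{\alpha}$ gives $\rho\norm{\alpha}\le\beta$. With the affine function $a\coloneqq1+\delta+\beta/\rho^2$, we thus have $a>0$ and $\norm{\alpha}^2\le a\beta$ on $\cU$.

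For $g$ as in \eqref{eq:parab}, put $\bar y=(y-y_0)/\eps$ and
\begin{align*}
F_\eps(u,y)&\coloneqq a(u)q_0(\bar y)+\eps^{-1}\sum_i\alpha_i(u)q_i(\bar y)+\eps^{-2}\beta(u)q_\infty(\bar y)\\
&=a\,g\Bigl(\frac{\alpha}{\eps a},\bar y\Bigr)+\eps^{-2}\Bigl(\beta-\frac{\norm{\alpha}^2}{a}\Bigr)q_\infty(\bar y).
\end{align*}
Since $g\ge0$ implies $q_\infty\ge0$, we have $F_\eps\ge0$ for $u\in\cU$. Moreover, $F_\eps$ is affine in $u$ and has degree at most two in $y$. It therefore equals $(1,y)^\top H(u)(1,y)$ for some $H\in\cP_n(\cU)$. By \eqref{eq:taylor}, $F_\eps(\gamma(\eps x),y_0+\eps y)\to g+\delta q_0$ locally uniformly as $\eps\to0$. A diagonal sequence with $\delta\to0$ gives $g$.
\end{proof}

\subsection{Main results}

\begin{thm}\label{thm:poly}
Let $\Theta\subseteq\R^r$ be semialgebraic with nonempty interior.
\begin{itemize}
\item[(i)] If $\Theta$ is compact, $r\ge2$, $d\ge2$, and $n\ge r+1$, then
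\[
\pi(\cP_{n,d}(\Theta))=r,\qquad\ppw(\cP_{n,d}(\Theta))=r-1.
\]
\item[(ii)] If $r\ge2$ and $d\ge6$, or if $r\ge3$ and $d\ge4$, then $\pi(\cP_{n,d}(\Theta))=r$ for every $n\ge1$.
\end{itemize}
\end{thm}

\begin{proof}
The defining inequality is a finite formulation with $\Lambda=\Theta$, so $\pi\le r$. In case (i), Lemma~\ref{lem:upper} applied to the monomial image of $\Theta$ gives $\ppw\le r-1$.

Now take a $p$-parameter formulation with $p<r$. For (i), apply Lemma~\ref{lem:both} to $e_{(x,y)}(H)=(1,y,0)^\top H(x)(1,y,0)$, where $x$ is interior to $\Theta$ and $y\in\R^r$. Every member of $\cQ_r$ is such a function. By translation and dilation invariance, every member is also a blow-up limit at every point. Lemma~\ref{lem:choi} shows that $p=r-1$ and that the formulation is not finite. For (ii), let $e_x(H)$ be the first diagonal entry of $H(x)$ and use Lemma~\ref{lem:scalar} in the same way.
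\end{proof}

\begin{thm}\label{thm:main}
Let $\cU$ be a compact semialgebraic set with extreme dimension $r$. If $r\le1$, then $\cP_n(\cU)$ has a finite LMI description for every $n$. If $r\ge2$ and $n\ge(r+1)^2$, then
\[
\pi(\cP_n(\cU))=r,\qquad\ppw(\cP_n(\cU))=r-1.
\]
\end{thm}

\begin{proof}
Replace $\cU$ by the closure of the set of extreme points of $\conv\cU$. The first claim and the upper bounds then follow from the definition and Lemma~\ref{lem:upper}.

For the lower bounds, we may take $n=(r+1)^2$, since passing to a principal submatrix is a linear map onto the smaller cone. Take a $p$-parameter formulation with $p<r$. By Lemmas~\ref{lem:both} and \ref{lem:patch}, the family $\cS_{r,n}$ has a $p$-certificate, which is strong if the formulation is finite.

Let $g\in\cQ_r$ and $\hat y=(1,y)$. The part of $g$ of degree two in $x$ equals $(x\otimes\hat y)^\top\Gamma(x\otimes\hat y)$ for a symmetric matrix $\Gamma$. Choose $c$ with $cI\succeq\Gamma$, introduce $y'\in\R^{r(r+1)}$, and set
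\[
\tilde g(x,y,y')\coloneqq g(x,y)+(y'-x\otimes\hat y)^\top(cI-\Gamma)(y'-x\otimes\hat y).
\]
This polynomial is nonnegative and has degree at most two in $(y,y')\in\R^{n-1}$. Its part of degree two in $x$ is $c\norm{x}^2\norm{\hat y}^2$. Hence $\tilde g\in\cS_{r,n}$.

The substitution $y'=x\otimes\hat y$ does not depend on $g$ and turns $\tilde g$ into $g$. It therefore gives a $p$-certificate for $\cQ_r$. By Lemma~\ref{lem:blow} and the invariance of $\cQ_r$, there is also a polynomial one, which is strong if the formulation is finite. Lemma~\ref{lem:choi} shows that $p=r-1$ and that the formulation is not finite.
\end{proof}

\begin{cor}\label{cor:dich}
For any nonempty compact set $\cU\subset\R^q$, the following are equivalent.
\begin{itemize}
\item[(a)] The cone $\cP_n(\cU)$ has a finite LMI description for every $n$.
\item[(b)] The cone $\cP_9(\cU)$ has a finite LMI description.
\item[(c)] The set $\conv\cU$ is the convex hull of a compact semialgebraic set of dimension at most one.
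\end{itemize}
\end{cor}

\begin{proof}
Lemma~\ref{lem:upper} shows that (c) implies (a), which implies (b). Under (b), the cone $\cP_1(\cU)$ is semialgebraic, and by duality so is $\conv\cU$. The lower bound in Theorem~\ref{thm:main} uses only that the extreme dimension is at least $r$. Taking $r=2$ shows that the extreme dimension of $\conv\cU$ is at most one, which gives (c).
\end{proof}

\begin{cor}\label{cor:cones}
Let $\cK$ be one of the cones above with $\pi(\cK)=r\ge2$. Then $\cK$ is not the projection of a set defined by finitely many LMIs and finitely many affine conic constraints with tame closed convex cones in $\R^{r+1}$. In particular, exponential and three-dimensional power cones do not suffice.
\end{cor}

\begin{proof}
The dual of a closed convex cone in $\R^{r+1}$ is the sum of a subspace and a pointed cone. It is generated by finitely many vectors together with the unit generators of the extreme rays of the pointed part. For a tame cone, these form a tame set of dimension at most $r-1$. Each conic constraint is thus an $(r-1)$-parameter family of scalar inequalities. Such a description would give $\pi(\cK)\le r-1$.
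\end{proof}

\begin{rem}
The extension of the copositivity condition of \cite{kim} to $m$ vertices asks that $\sum_{i,j}s_is_jH_{ij}\succeq0$ for all weights $s$ in the unit simplex of $\R^m$. For $n\ge m\ge3$, Theorem~\ref{thm:poly}(i) shows that a finite formulation needs all $m-1$ parameters.
\end{rem}

\begin{rem}
For $\Theta=\R^r$, $n=1$, and even $d\ge2$, the cases not covered by Theorem~\ref{thm:poly}(ii) are $r=1$, $d=2$, and $(r,d)=(2,4)$. In these cases every nonnegative polynomial is SOS \cite{hilbert}. Thus $\pi$ equals $0$ in Hilbert's cases and $r$ in all others. This strengthens the theorem of \cite{scheiderer} that no finite LMI description exists.
\end{rem}

\section{Application to funnel synthesis}

\subsection{Time as the only parameter}

Suppose that the Jacobians along the nominal trajectory are continuous semialgebraic functions of time on each subinterval. This holds for the unicycle of \cite{kim} when the nominal position is piecewise polynomial and the speed does not vanish. Fix the decay rate and the Lipschitz bounds, and interpolate the unknowns linearly as in \cite{kim}. On each subinterval, the DLMI with the exact Jacobians is then an inequality over a compact semialgebraic set of dimension at most one.

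By Lemma~\ref{lem:upper}, this DLMI is equivalent to finitely many LMIs. The Jacobians need not be interpolated, so no interpolation error has to be covered by an uncertainty block. State and input constraint LMIs with continuous semialgebraic data can be imposed at all times in the same way. The resulting LMIs may be much larger than \eqref{eq:cop}.

\subsection{Time together with scheduling parameters}

Theorems~\ref{thm:poly} and \ref{thm:main} concern all coefficient matrices at once. The same obstruction occurs for the funnels of one fixed system. Let $r\ge2$, write $x=(t,\theta)\in[0,1]^r$, and put $x_0=1$. Consider
\begin{equation}\label{eq:sys}
\dot\zeta=-\sum_{i=0}^rx_i\eta_i,\qquad\dot\eta_i=x_i\zeta-\eta_i,\quad i=0,\dots,r,
\end{equation}
where $\zeta,\eta_0,\dots,\eta_r\in\R^{r+1}$. The system matrix $A$ is affine in $(t,\theta)$. For one scheduling parameter, the system has twelve states.

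\begin{thm}\label{thm:funnel}
Let $\cK$ be the cone of affine matrix functions $Q(t,\theta)$ that are positive definite on $[0,1]^r$ and define an invariant funnel for \eqref{eq:sys}. Then $\pi(\cK)=r$ and $\ppw(\cK)=r-1$.
\end{thm}

\begin{proof}
We have $A+A^\top=-2\diag(0,I)$, so $I\in\cK$. The closure of $\cK$ is therefore described by $\diag(Q,D_Q)\succeq0$ on $[0,1]^r$. This gives $\pi\le r$. Applying \eqref{eq:cop} for each $\theta$ gives $\ppw\le r-1$.

Let $L(Q)$ be the diagonal block of $D_Q$ that corresponds to $\zeta$. The map $L$ is linear and sends $\cK$ into $\cP_{r+1,2}([0,1]^r)$. Conversely, let $H$ have degree at most two and be positive definite on $[0,1]^r$. Write $H=2\sum_{i=0}^rx_iR_i(x)$ with symmetric affine $R_i$. Let $\widetilde Q$ have the blocks $R_i$ in the positions $(\zeta,\eta_i)$ and $(\eta_i,\zeta)$, and zeros elsewhere. For $Q=cI+\widetilde Q$, we obtain
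\[
L(Q)=H,\qquad D_Q=D_{\widetilde Q}+2c\diag(0,I).
\]
By the Schur complement and compactness, $Q\succ0$ and $D_Q\succ0$ on $[0,1]^r$ for large $c$. Thus $L(\cK)$ is dense in $\cP_{r+1,2}([0,1]^r)$, and Theorem~\ref{thm:poly}(i) gives both lower bounds.
\end{proof}

\begin{rem}
For \eqref{eq:sys}, condition \eqref{eq:cop} is exact when $X(\theta)$ is an arbitrary function. It becomes conservative as soon as $X(\theta)$ is restricted to a fixed finite-dimensional space of tame functions. By Theorem~\ref{thm:funnel}, no other tame family of LMIs indexed by $\theta$, with finitely many slack variables, avoids this loss.
\end{rem}

\section{Conclusion}

This paper determines how many parameters a lossless tame reformulation of a parameter-dependent LMI must retain, for compact semialgebraic parameter sets and sufficiently large matrices. With finitely many slack variables, the number is zero when the extreme dimension $r$ is at most one, and it is $r$ otherwise. Arbitrary slack functions lower the latter number by exactly one. The results concern exact reformulations. They do not bound the size of approximate ones, and they do not exclude exact conditions for systems with special structure. The order $(r+1)^2$ in Theorem~\ref{thm:main} is not claimed to be the smallest possible, and the values of $\pi$ for smaller matrices remain to be determined.

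\begin{thebibliography}{99}

\bibitem{majumdar}
A.~Majumdar, R.~Tedrake, Funnel libraries for real-time robust feedback motion planning, Int. J. Robot. Res. 36 (2017) 947--982.

\bibitem{reynolds}
T.~Reynolds, D.~Malyuta, M.~Mesbahi, B.~A\c{c}\i kme\c{s}e, J.~M. Carson, Funnel synthesis for the 6-DoF powered descent guidance problem, in: AIAA SciTech Forum, 2021.

\bibitem{kim}
T.~Kim, B.~A\c{c}\i kme\c{s}e, Funnel synthesis via LMI copositivity conditions for nonlinear systems, arXiv:2402.15629.

\bibitem{oliveira}
R.~C. Oliveira, P.~L. Peres, Stability of polytopes of matrices via affine parameter-dependent Lyapunov functions: Asymptotically exact LMI conditions, Linear Algebra Appl. 405 (2005) 209--228.

\bibitem{schererhol}
C.~W. Scherer, C.~W.~J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Program. 107 (2006) 189--211.

\bibitem{oishi}
Y.~Oishi, A region-dividing approach to robust semidefinite programming and its error bound, Tech. Rep. METR 2006-10, University of Tokyo, 2006.

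\bibitem{xu}
Y.~Xu, F.~Jabbari, GriD-LMIA: A gridding-based assembler for solving differentiable parameter-dependent linear matrix inequalities, arXiv:2608.03175.

\bibitem{bental}
A.~Ben-Tal, A.~Nemirovski, Robust convex optimization, Math. Oper. Res. 23 (1998) 769--805.

\bibitem{scheiderercurves}
C.~Scheiderer, Semidefinite representation for convex hulls of real algebraic curves, SIAM J. Appl. Algebra Geom. 2 (2018) 1--25.

\bibitem{scheiderer}
C.~Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26--44.

\bibitem{fawzi}
H.~Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, Commun. Math. Phys. 386 (2021) 1319--1335.

\bibitem{bkt}
M.~Bodirsky, M.~Kummer, A.~Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

\bibitem{averkov}
G.~Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128--151.

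\bibitem{saunderson}
J.~Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020) 1033--1047.

\bibitem{gpt}
J.~Gouveia, P.~A. Parrilo, R.~R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248--264.

\bibitem{bdp}
J.~Bri\"et, D.~Dadush, S.~Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179--199.

\bibitem{benzecri}
J.-P. Benz\'ecri, Sur les vari\'et\'es localement affines et localement projectives, Bull. Soc. Math. France 88 (1960) 229--332.

\bibitem{dette}
H.~Dette, W.~J. Studden, Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$, Linear Algebra Appl. 345 (2002) 169--193.

\bibitem{vdd94}
L.~van den Dries, C.~Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19--56.

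\bibitem{vdd96}
L.~van den Dries, C.~Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.

\bibitem{clr}
M.-D. Choi, T.-Y. Lam, B.~Reznick, Real zeros of positive semidefinite forms. I, Math. Z. 171 (1980) 1--26.

\bibitem{kummershamovich}
M.~Kummer, E.~Shamovich, Real fibered morphisms and Ulrich sheaves, J. Algebraic Geom. 29 (2020) 167--198.

\bibitem{ahlfors}
L.~V. Ahlfors, Open Riemann surfaces and extremal problems on compact subregions, Comment. Math. Helv. 24 (1950) 100--134.

\bibitem{bcr}
J.~Bochnak, M.~Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{choi}
M.-D. Choi, Positive semidefinite biquadratic forms, Linear Algebra Appl. 12 (1975) 95--100.

\bibitem{choilam}
M.-D. Choi, T.-Y. Lam, Extremal positive semidefinite forms, Math. Ann. 231 (1977) 1--18.

\bibitem{hilbert}
D.~Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, Math. Ann. 32 (1888) 342--350.

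\end{thebibliography}

\end{document}
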